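# A Short Proof of the Fan–Wang Rate for Multi-Scale Volatility Estimation after Removal of Accurately Located Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

High-frequency prices carry both jumps and microstructure noise. Fan and Wang (2007) obtained the rate $n^{-1/4}$ for integrated volatility by locating the jumps, subtracting them, and computing a multi-scale realized volatility. We give a short proof for the same estimator and model: a diffusion, finitely many interior jumps, and i.i.d. noise with four moments, all independent. Like theirs, the proof starts from a bound on the error in the jump locations. It tolerates an error of $O(n^{1/4})$ observations, where theirs uses $\log^2 n$.

The main observation is that separated unit steps are orthonormal for subsampled realized covariance, and that the jump size estimator is the corresponding coefficient. The effect of jump removal is then given by an exact three-term identity. We also prove the location bound for wavelet filters that do not vanish on the jumps, using the universal threshold for Gaussian noise and clipped data for general noise. An example shows that the unmodified threshold rule can fail under heavy tails.

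## 1 Introduction

The variation of an asset price has a diffusive part and a jump part, and risk measurement calls for separate estimates of the two. Intraday records provide many observations for this purpose, but the trading process contaminates each of them. A sum of squared returns therefore mixes volatility, jumps and noise.

For continuous prices, Zhang, Mykland and Aït-Sahalia (2005) corrected for noise by combining two sampling scales. Zhang (2006) combined many scales in the multi-scale realized volatility (MSRV). It attains the rate $n^{-1/4}$, which is optimal by Gloter and Jacod (2001).

Fan and Wang (2007) extended this rate to prices with jumps. They locate the jumps with wavelets, quoting the accuracy of that step from Wang (1995) and Raimondo (1998). They then estimate the jump sizes by local averages and apply MSRV to the adjusted data. Baruník and Vácha (2015) build on their results. Podolskij and Vetter (2009) and Koike (2016) treat jumps and noise through pre-averaging, which leads to different estimators. We know of no other proof for the estimator of Fan and Wang.

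Their argument has three stages.

1. The error in a jump size is split into four terms, one of which needs a maximal inequality and a conditional covariance calculation.
2. Sampling intervals are classified by their position relative to the true and estimated jumps.
3. The analysis of the continuous model is referred to the methods of Zhang (2006).

In this paper one orthogonal expansion replaces the first two stages. Its only inputs are the variance of an average and a first-moment bound on a telescoping sum. We also write out the third stage, so no limit theorem for realized volatility is needed.

Several ingredients are borrowed. The squared lag-$K$ differences of a step function with separated jumps sum to $K$ times its squared jumps. This fact underlies the variance estimators of Müller and Stadtmüller (1999) and Hao, Niu and Xiao (2021), and we use its bilinear form. Fan and Wang themselves relate Haar wavelets to subsampled realized volatility, for another purpose. Our decomposition of the pure noise term is that of Zhang (2006).

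Section 2 gives the model. Section 3 treats the jumps, and Section 4 states the main theorem. Section 5 concludes, and Section 6 contains the conditions and all proofs.

## 2 The volatility model

We observe
$$
Y_i=X_{i/n}+\varepsilon_i,\qquad i=1,\dots,n,
$$
where the noise is i.i.d. with mean zero and variance $\eta^2$. The log price is $X=X^c+X^d$, with
$$
X^c_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad
X^d_t=\sum_{\ell=1}^q L_\ell\,1\{\tau_\ell\le t\}.
$$
The targets are the integrated volatility and the jump variation,
$$
\Theta=\int_0^1\sigma_s^2\,ds,\qquad \Psi=\sum_{\ell=1}^qL_\ell^2 .
$$

We identify a process with the vector of its values at the times $i/n$. Let $H^k$ be the unit step $H^k_i=1\{i\ge k\}$, and put $k_\ell=\lceil n\tau_\ell\rceil$. Then
$$
Y=Y^c+\sum_{\ell=1}^qL_\ell H^{k_\ell},\qquad Y^c=X^c+\varepsilon .
$$
Thus $Y^c$ is the record we would have seen without jumps.

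## 3 Jump analysis

### 3.1 Jump locations

Let $\hat\tau_1<\dots<\hat\tau_{\hat q}$ be estimated jump times, and put $\hat k_\ell=\lceil n\hat\tau_\ell\rceil$. All we need from them is that, for some deterministic integers $1\le r_n=O(n^{1/4})$,
$$
P(G_n)\to1,\qquad G_n=\{\hat q=q,\ |\hat k_\ell-k_\ell|\le r_n\text{ for all }\ell\}. \tag{L}
$$
The estimates may depend on the prices and the noise in any way. With $r_n=\lceil\log^2n\rceil$, this is the property that Fan and Wang quote in their equation (4) and use throughout their proofs.

### 3.2 Wavelet detection

To keep the paper self-contained, we verify (L) for two wavelet rules. Up to normalization, a wavelet coefficient at frequency of order $n/\log^2n$ has the form
$$
T_j(U)=\sum_{i=1}^hw_iU_{j+i},\qquad j\in\mathcal J\subset\{0,\dots,n-h\},
$$
where
$$
h\asymp\log^2n,\qquad \sum_i w_i=0,\qquad \max_i|w_i|=O(1/h),\qquad \sum_i w_i^2\asymp1/h .
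$$
We require that the filter respond to each jump:
$$
\kappa_n=\min_{\ell\le q}\max_{j\in\mathcal J}|T_j(H^{k_\ell})|\quad\text{satisfies}\quad 1/\kappa_n=O_P(1). \tag{W}
$$
This is the lower bound on coefficients near a jump that Fan and Wang invoke in their Section 3.1. For a decimated transform we keep it as a hypothesis.

When all shifts are used, (W) is automatic for the following filters. Take the Haar wavelet, or any continuous compactly supported wavelet $\psi$, rescaled to $[0,1]$. Let $w_i$ be $\psi(i/h)/h$, centered to have sum zero. Choose $x$ with $\int_x^1\psi\ne0$. For $j=k_\ell-\lceil xh\rceil$, the Riemann sum $T_j(H^{k_\ell})$ converges to that integral.

Given data $U$ and a threshold $u_n$, flag every $j$ with $|T_j(U)|>u_n$. Join flags at distance at most $h$ into clusters. Report $j/n$ as a jump time for the first flag $j$ of each cluster.

**Proposition 1.** *Assume (W) and Conditions (B1)–(B3) of Section 6. Then (L) holds with $r_n=h$ in each of the following cases.*

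*(i) The noise is Gaussian with $\eta>0$, the shifted filters are orthogonal, $|\mathcal J|\asymp n/h$, and $U=Y$. The threshold is $u_n=d\sqrt{2\log n}$, where $d=\operatorname{median}_j|T_j(Y)|/\Phi^{-1}(3/4)$ and $\Phi$ is the standard normal distribution function.*

*(ii) $U_i$ is $Y_i$ clipped to $[-\lambda_n,\lambda_n]$, with $\lambda_n=(\log n)^{1/4}$, and $u_n=(\log n)^{-1/8}$.*

Case (i) is the universal threshold of Donoho and Johnstone (1994), which Fan and Wang suggest. Case (ii), with all shifts, needs nothing beyond (B1)–(B3). Clipping is used only to find the jumps.

Four moments alone do not give (L) for the universal threshold on unclipped data. Section 6 ends with an example in which the jump variation estimate even diverges. Neither the original proof nor ours covers that situation.

### 3.3 Jump sizes and jump variation

Take $\delta_n\asymp n^{-1/2}$. Let $\hat L_\ell$ be the average of the observations in $[\hat\tau_\ell,\hat\tau_\ell+\delta_n]$ minus their average in $[\hat\tau_\ell-\delta_n,\hat\tau_\ell)$. Put $\hat\Psi=\sum_{\ell\le\hat q}\hat L_\ell^2$.

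**Theorem 1.** *Under (B1)–(B3) and (L), $\hat\Psi-\Psi=O_P(n^{-1/4})$.*

This is Theorem 1 of Fan and Wang, with a larger permitted location error.

## 4 Volatility analysis

### 4.1 Removing the jumps

The adjusted data are
$$
Y^*=Y-\sum_{\ell=1}^{\hat q}\hat L_\ell H^{\hat k_\ell}.
$$
The subsampled realized covariance at lag $K$ is the positive semidefinite bilinear form
$$
[U,V]_K=\frac1K\sum_{i=1}^{n-K}(U_{i+K}-U_i)(V_{i+K}-V_i).
$$
Write $\rho_K=(K/n)^{1/2}+K^{-1/2}$, and note that $2n^{-1/4}\le\rho_K\le2$.

**Theorem 2.** *Under (B1)–(B3) and (L), if $K\ge1$ and $K/n\to0$, then*
$$
[Y^*,Y^*]_K-[Y^c,Y^c]_K=O_P\big(n^{-1/4}\rho_K+r_n/K\big).
$$

For $r_n\asymp\log^2n$ this contains Theorem 2 of Fan and Wang, whose bound is $n^{-1/4}+K^{-1}\log^2n$.

It also covers the two-scale estimator $[U,U]_K-K^{-1}[U,U]_1$ with $K\asymp n^{2/3}$. Applied at lags $K$ and $1$, it shows that the values at $U=Y^*$ and $U=Y^c$ differ by $O_P(n^{-5/12})$. Any limit law at rate $n^{-1/6}$ therefore passes from $Y^c$ to $Y^*$.

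### 4.2 MSRV after jump removal

Let $M\asymp n^{1/2}$ be an integer, $C=\lfloor n^{1/2}\rfloor$ and $K_m=m+C$. Define
$$
\mathcal M(U)=\sum_{m=1}^Ma_m[U,U]_{K_m}+\zeta\big([U,U]_{K_1}-[U,U]_{K_M}\big),
$$
where
$$
a_m=\frac{12K_m\,(m-\frac{M+1}2)}{M(M^2-1)},\qquad \zeta=\frac{K_1K_M}{(n+1)(M-1)} .
$$
The estimator of Fan and Wang is $\hat\Theta=\mathcal M(Y^*)$.

**Theorem 3.** *Under (B1)–(B3) and (L),*
$$
\hat\Theta-\Theta=O_P(n^{-1/4}).
$$
*Moreover, $\hat\Theta-\mathcal M(Y^c)=O_P(r_nn^{-1/2})$.*

The first assertion is their main result, Theorem 4. The second shows that when $r_n=o(n^{1/4})$, as in Proposition 1, the cost of estimating the jumps is $o_P(n^{-1/4})$.

## 5 Conclusions

Jump sizes and subsampled volatility are computed from the same bilinear form, in which separated jumps are orthogonal. Once the jumps are located as in (L), this gives both the rate for jump variation and an exact formula for the effect of the adjustment. The argument relies on there being finitely many jumps, and it does not address infinite activity.

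## 6 Technical conditions and proofs

**(B1)** $W$ is a Brownian motion for a filtration $(\mathcal F_t)$. The processes $\mu$ and $\sigma$ are progressively measurable, with almost surely bounded paths on $[0,1]$.

**(B2)** Almost surely $q<\infty$, $0<\tau_1<\dots<\tau_q<1$, and every $L_\ell\neq0$.

**(B3)** The triple $(\mu,\sigma,W)$, the jump process and the noise are mutually independent. The noise is i.i.d. with mean zero and finite fourth moment.

These conditions hold in the model of Fan and Wang, whose two-sided windows presuppose interior jumps. We do not need their continuity and moment conditions on $\mu$ and $\sigma$, or a Brownian filtration.

**Reductions.** For Theorems 1–3 we make two standard reductions.

First, we may assume that $|\mu|$ and $|\sigma|$ are bounded by a constant $B$. Indeed, truncate them at $B$ and keep the original $\hat\tau_\ell$. This preserves (L). It leaves the data and $\Theta$ unchanged on an event whose probability tends to one as $B\to\infty$.

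Second, we condition on the jump process, which by (B3) does not affect the law of the diffusion or the noise. It suffices to bound the errors on $G_n$. Conditional $O_P$ bounds give unconditional ones by the reverse Fatou lemma and dominated convergence.

Thus $q,\tau_\ell,L_\ell$ are fixed. Below, $c$ denotes constants independent of $n$ and of the lag. We have
$$
EY_i^2\le c,\qquad E(X^c_t-X^c_s)^2\le c|t-s|. \tag{1}
$$
All lags $K$ in use are $o(n)$. We take $n$ so large that $0,k_1,\dots,k_q,n$ are more than $K+2r_n$ apart for each of them.

**The orthogonal expansion.** Since $H^k_{i+K}-H^k_i=1\{k-K\le i<k\}$, for $K<k\le n-K$ we have
$$
[U,H^k]_K=\frac1K\sum_{i=k-K}^{k-1}(U_{i+K}-U_i). \tag{2}
$$
This is the average of the $K$ values starting at $k$ minus the average of the preceding $K$ values. In particular, unit steps at least $K$ apart are orthonormal. Hence the family $(H^{k_\ell})_\ell$ is orthonormal, and on $G_n$ so is $(H^{\hat k_\ell})_\ell$.

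For each jump, suppressing the index $\ell$, define
$$
e=\hat L-L,\qquad g_K=[Y^c,H^k]_K,\qquad v_K=[Y,H^{\hat k}-H^k]_K .
$$
Off $G_n$, set $e=v_K=0$. Orthonormality gives, on $G_n$,
$$
[Y,H^k]_K=L+g_K,\qquad [Y,H^{\hat k}]_K=L+g_K+v_K. \tag{3}
$$

We need two bounds:
$$
E|g_K|\le c\rho_K,\qquad E|v_K|\le c\,r_n/K. \tag{4}
$$
For the first, (2) writes $g_K$ as an average of increments of $X^c$ over time $K/n$, plus centered noise of variance $2\eta^2/K$. Now use (1).

For the second, move the step from $k$ to $\hat k$ one place at a time. By (2),
$$
|v_K|\le\frac1K\sum_{|j-k|\le r_n}|Y_{j+K}-2Y_j+Y_{j-K}| .
$$
The right side does not involve $\hat k$, and each summand has bounded mean by (1). This proves (4).

**Proof of Theorem 1.** Let $p=\lfloor n\delta_n\rfloor\asymp n^{1/2}$. Each window defining $\hat L$ contains $p$ or $p+1$ observations. Dropping an extra endpoint changes an average by at most $2\max_i|Y_i|/p$. This is $O_P(n^{-1/4})$, since $X$ has bounded paths and $E\max_i\varepsilon_i^4\le cn$. Therefore, on $G_n$, (2)–(4) give
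$$
e=g_p+v_p+O_P(n^{-1/4})=O_P(n^{-1/4}). \tag{5}
$$
On the same event, $\hat\Psi-\Psi=\sum_\ell e(2L+e)$. ∎

**Proof of Theorem 2.** On $G_n$, each of $Y^*$ and $Y^c$ is $Y$ minus a combination of orthonormal steps. By (3),
$$
\begin{aligned}
{}[Y^*,Y^*]_K&=[Y,Y]_K+\sum_\ell\big\{\hat L^2-2\hat L(L+g_K+v_K)\big\},\\
[Y^c,Y^c]_K&=[Y,Y]_K+\sum_\ell\big\{L^2-2L(L+g_K)\big\}.
\end{aligned}
$$
Subtracting,
$$
[Y^*,Y^*]_K-[Y^c,Y^c]_K=\sum_\ell\big(e^2-2e\,g_K-2\hat L\,v_K\big). \tag{6}
$$
Apply (4) and (5), using $\hat L=O_P(1)$ and $n^{-1/4}\le\rho_K$. ∎

**Proof of Theorem 3.** Absorb $\zeta$ into the first and last weights, so that $\mathcal M(U)=\sum_Kb_K[U,U]_K$. The sum runs over $K_1,\dots,K_M$, all of order $n^{1/2}$. The definitions give $\sum a_m=1$, $\sum a_m/K_m=0$ and $\zeta(K_1^{-1}-K_M^{-1})=1/(n+1)$. Thus
$$
\sum_Kb_K=1,\qquad \sum_K\frac{b_K}K=\frac1{n+1},\qquad |b_K|\le cn^{-1/2}. \tag{7}
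$$
In particular $\sum|b_K|\le c$. An $L^1$ bound that is uniform in $K$ therefore passes to the weighted sum.

*Jumps.* Sum (6) against $b_K$. Since $e$ and $\hat L$ do not depend on $K$, (4) and (5) give, on $G_n$,
$$
\hat\Theta-\mathcal M(Y^c)=\sum_\ell\Big(e^2-2e\sum_Kb_Kg_K-2\hat L\sum_Kb_Kv_K\Big)=O_P(r_nn^{-1/2}).
$$
This is the second assertion. As $r_n=O(n^{1/4})$, it remains to treat the three terms of
$$
\mathcal M(Y^c)=\mathcal M(X^c)+2\sum_Kb_K[X^c,\varepsilon]_K+\mathcal M(\varepsilon).
$$

*Diffusion.* Put
$$
\xi_i=\Big(\int_{i/n}^{(i+K)/n}\sigma_s\,dW_s\Big)^2-\int_{i/n}^{(i+K)/n}\sigma_s^2\,ds .
$$
Then $E(\xi_i\mid\mathcal F_{i/n})=0$, so $\xi_i$ and $\xi_j$ are orthogonal when $|i-j|\ge K$. The Burkholder–Davis–Gundy inequality gives $E\xi_i^2\le c(K/n)^2$. Hence
$$
E\Big(\frac1K\sum_{i=1}^{n-K}\xi_i\Big)^2\le\frac{2nK}{K^2}\,c\Big(\frac Kn\Big)^2=\frac{2cK}n .
$$
The intervals $(i/n,(i+K)/n]$ cover each time point at most $K$ times, and exactly $K$ times outside a set of length at most $2K/n$. So $K^{-1}$ times the sum of the integrals of $\sigma^2$ is within $cK/n$ of $\Theta$.

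Adding the drift changes each squared increment by at most $c(K/n)^{3/2}$ in $L^1$, and so changes the normalized sum by at most $c(K/n)^{1/2}$. Altogether,
$$
E\big|[X^c,X^c]_K-\Theta\big|\le c(K/n)^{1/2}.
$$
By (7), $\mathcal M(X^c)=\Theta+O_P(n^{-1/4})$.

*Cross term.* With $\Delta_i=X^c_{(i+K)/n}-X^c_{i/n}$,
$$
[X^c,\varepsilon]_K=\frac1K\sum_i\Delta_i\varepsilon_{i+K}-\frac1K\sum_i\Delta_i\varepsilon_i .
$$
Within each sum the summands are orthogonal, by (B3). By (1), each of the two terms has second moment at most $K^{-2}\,n\,\eta^2\,cK/n\le c/K$. The cross term therefore contributes $O_P(n^{-1/4})$.

*Noise.* Let $R_K=K^{-1}\big(\sum_{i\le K}\varepsilon_i^2+\sum_{i>n-K}\varepsilon_i^2\big)$. Expanding the squares and using (7),
$$
\mathcal M(\varepsilon)=\frac2{n+1}\sum_{i=1}^n\varepsilon_i^2-\sum_Kb_KR_K-2\sum_K\frac{b_K}K\sum_{i=1}^{n-K}\varepsilon_i\varepsilon_{i+K}.
$$
The first term is $2\eta^2+O_P(n^{-1/2})$. Since $E|R_K-2\eta^2|\le cK^{-1/2}$, we have $\sum b_KR_K=2\eta^2+O_P(n^{-1/4})$, and the two constants cancel.

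The products $\varepsilon_i\varepsilon_j$ with $i<j$ are orthogonal. So the last term has second moment at most
$$
4\eta^4n\sum_K b_K^2/K^2\le cn^{-1/2}.
$$
Thus $\mathcal M(\varepsilon)=O_P(n^{-1/4})$, which completes the proof. ∎

The remaining arguments concern only the detection step, whose accuracy Fan and Wang quote from earlier work.

**Proof of Proposition 1.** It suffices to show that
$$
u_n\to0\text{ in probability},\qquad P\Big(\max_j|T_j(U-X^d)|\le u_n\Big)\to1. \tag{8}
$$
Indeed, $T_j(X^d)$ vanishes outside the zones $k_\ell-h\le j<k_\ell$. On the event in (8), all flags lie in these zones. For large $n$ the zones are more than $h$ apart, and $T_j(X^d)=L_\ell T_j(H^{k_\ell})$ in the $\ell$th zone. Each zone contains a flag once $\kappa_n\min_\ell|L_\ell|>2u_n$, which has probability tending to one by (W). Each zone then yields exactly one cluster, and (L) follows.

By (B1), $X^c$ is a Lipschitz function plus a Brownian motion run on a Lipschitz clock. Its paths are therefore Hölder of order $2/5$. Since $\sum w_i=0$, almost surely
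$$
\max_j|T_j(X^c)|=O\big((h/n)^{2/5}\big). \tag{9}
$$

(i) The $T_j(\varepsilon)$ are i.i.d. $N(0,s^2)$ with $s\asymp h^{-1/2}$. The empirical distribution function of $|T_j(\varepsilon)|/s$ has uniform error $O_P(|\mathcal J|^{-1/2})$. Adding $X^d$ alters at most $qh$ of these values, and adding $X^c$ moves each by $O(n^{-1/3})$, by (9). Hence $d/s=1+O_P(n^{-1/3})$.

It follows that $u_n\to0$ in probability and that, with probability tending to one,
$$
u_n-\max_j|T_j(X^c)|\ge s\big(\sqrt{2\log n}-n^{-1/4}\big).
$$
By the Gaussian tail bound, $\max_j|T_j(\varepsilon)|$ exceeds the right side with probability $O(|\mathcal J|/n)\to0$. This gives (8).

(ii) Condition on $X$. Clipping moves a number $y$ by at most $y^2/\lambda_n$, so
$$
\max_i|EU_i-X_{i/n}|=O(1/\lambda_n)=o(u_n).
$$
The $U_i$ are independent and bounded by $\lambda_n$. Hoeffding's inequality gives, for some $c'>0$,
$$
P\Big(\max_j|T_j(U-EU)|>u_n/2\Big)\le2n\exp\big(-c'hu_n^2/\lambda_n^2\big).
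$$
The bound tends to zero because $hu_n^2/\lambda_n^2\asymp(\log n)^{5/4}$. Together with (9), this gives (8). ∎

**An example with heavy tails.** Let $X=W$, so that $q=0$. Use the rule of Proposition 1(i), but with Student $t_5$ noise, which has four moments. The median of the $T_j(Y)^2$ is at most twice their mean. Hence $d=O_P(h^{-1/2})$, and $u_n\to0$ in probability.

Some weight has size at least $c'/h$, so symmetry of the noise gives $P(|T_j(\varepsilon)|>1)\ge c'h^{-5}$. At least $c'n/h^2$ of the windows are pairwise disjoint. By independence and (9), at least $c'n/h^7$ shifts are flagged with probability tending to one. Thus (L) fails.

Suppose now that every flag is counted as a jump, as in Fan and Wang's description. At a fixed location at least $\delta_n$ from the boundary, the size estimate contains an independent Gaussian term with standard deviation of order $n^{-1/4}$. Its absolute value is therefore below $n^{-1/3}$ with probability $O(n^{-1/12})$. Only $O_P(n^{11/12})$ locations have such a small estimate or lie near the boundary. So $\hat\Psi\ge c'n^{1/3}/h^7$ with probability tending to one, although $\Psi=0$.
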